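# Strong mixing of the observed sample under left truncation and right censoring: a criterion and sharp rates

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Limit theorems for truncated, censored and dependent data usually assume that the *observed* sample is stationary and α-mixing. We determine when this follows from α-mixing of the stationary population before truncation. The stationary version of the observed sequence is α-mixing if and only if it is totally ergodic, so a finite period is the only obstruction. Suppose in addition that the selection involves independent noise, as it does for i.i.d. truncation times, independent of the other variables, under the usual support condition. Then the observed sequence is always α-mixing. In this case a population rate $n^{-\lambda}$ yields the rate $n^{-\lambda}(\ln n)^{\lambda/2}$ for $\lambda>1$, $n^{-1}\ln n$ for $\lambda=1$ and $n^{-\lambda(1+\lambda)/2}$ for $\lambda<1$, and a geometric rate yields $\exp(-c\sqrt n)$. Examples attain each rate along a subsequence, up to the constants. Without the noise condition, no rate is inherited.

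**Key words and phrases:** α-mixing; truncated and censored data; induced process; mixing rate; periodicity.

## 1. INTRODUCTION

The regression of a lifetime $Y$ on a covariate $X$ must often be estimated from incomplete records. In the left truncated and right censored (LTRC) model, each individual also has a truncation time $T$ and a censoring time $W$. Put $Z=\min(Y,W)$ and $\delta=I(Y\le W)$. The vector $(X,Z,T,\delta)$ is recorded if $T\le Z$, and otherwise the individual leaves no trace. If the individuals are i.i.d., then so are the records. This fact is the starting point of the classical theory; see Iglesias-Pérez and González-Manteiga (1999) and Stute and Wang (2008).

For dependent LTRC data, Liang et al. (2011) give the asymptotic normality of Nadaraya-Watson and local linear estimators. They require the records to be stationary and α-mixing at a polynomial rate. Hypotheses of the same kind appear in Liang et al. (2009) and Ould-Saïd et al. (2009). However, a time series model describes the individuals before truncation. As Ould-Saïd et al. (2009) point out, it was not known whether the records of a mixing population are mixing, or at what rate.

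Inheritance of mixing has been studied for sampling times that are independent of the sampled process (Charlot and Rachdi, 2008; Brandes et al., 2023). Truncation is different. The position of the $n$-th record depends on every intermediate lifetime, so there is no gap across which a mixing inequality can be applied. In ergodic theory the records form an induced process (Kakutani, 1943). The closest results that we know concern induced maps of Bernoulli shifts (Saleski, 1973), periodicity and absolute regularity (Berbee, 1986), and tail fields of partial sums (Berbee and den Hollander, 1989). We know of no earlier criterion under α-mixing, which does not permit the coupling of entire futures, and of no earlier sharp rates.

In this paper we answer both parts of the question. The observed sequence is defined in Section 2 and the results are stated in Section 3. Section 4 collects three known inequalities, and Sections 5–7 contain the proofs.

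Let $\{U_i,i\in\mathbb Z\}$ be a stationary sequence in a standard Borel space, with shift $\tau$. The vector $(X_i,Y_i,T_i,W_i)$ of the $i$-th individual is a fixed measurable function of $U_i$. Write $\mathcal F_k^l=\sigma\{U_i:k\le i\le l\}$, completed by null sets, and
$$\alpha(n)=\sup\{|P(A\cap A')-P(A)P(A')|:A\in\mathcal F_{-\infty}^0,\ A'\in\mathcal F_n^\infty\}.$$
The sequence is α-mixing if $\alpha(n)\to0$. For a nonstationary sequence one also takes the supremum over the position of the gap. A stationary α-mixing sequence has trivial left and right tail fields, and the eigenfunctions of its shift are constant.

## 2. THE OBSERVED SEQUENCE

Put
$$\eta_i=I(T_i\le Z_i),\qquad \theta=E\eta_0,\qquad S(k,l)=\eta_{k+1}+\dots+\eta_l .$$
Suppose that $\{U_i\}$ is ergodic and $\theta>0$. Let $\dots<\sigma_0\le0<\sigma_1<\dots$ be the indices $i$ with $\eta_i=1$. The observed sequence is
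$$\zeta_j=(X_{\sigma_j},Z_{\sigma_j},T_{\sigma_j},\delta_{\sigma_j}).$$
The induced shift $\tau_*=\tau^{\sigma_1}$ preserves $P^0=P(\cdot\mid\eta_0=1)$ and is ergodic (Kakutani, 1943). Hence $\{\zeta_j\}$ is stationary under $P^0$, that is, when time is counted from a recorded individual. All our results concern this stationary version, whose mixing coefficient we denote by $\alpha^*(n)$.

The upper bounds rest on the following representation. Let $f$ be $\mathcal F_{-\infty}^0$-measurable and $g$ be $\mathcal F_0^\infty$-measurable, with $|f|,|g|\le1$. Put $f_j=f\circ\tau^{\sigma_j}$, $g_j=g\circ\tau^{\sigma_j}$ and $c_n=E^0(f_0g_n)$. Taking an indicator for $f$ and a centred indicator for $g$ gives
$$\alpha^*(n)\le\sup\{|c_n|:E^0g=0\}.\tag{1}$$
With $J=\lceil n/2\rceil$, define random elements of $\ell^2(\mathbb Z)$ by
$$u(j)=J^{-1/2}\eta_0f_{j-n}I(\lfloor n/2\rfloor<j\le n),\qquad v_k(j)=J^{-1/2}(g_j\circ\tau^k)I(1\le j\le n).$$
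Then $u$ is $\mathcal F_{-\infty}^0$-measurable, $v_k$ is $\mathcal F_{k+1}^\infty$-measurable, $\|u\|\le1$ and $\|v_k\|\le\sqrt2$. Write $\langle w,v\rangle=\sum_jw(j)v(j)$. Since $c_n=E^0(f_{j-n}g_j)$ for every $j$,
$$\theta c_n=E\langle u,v_0\rangle.\tag{2}$$

Let $(Bw)(j)=w(j+1)$. For $k\le l$ and $j>S(k,l)$ we have $g_j\circ\tau^k=g_{j-S(k,l)}\circ\tau^l$. Therefore
$$\langle w,v_k\rangle=\langle B^{S(k,l)}w,v_l\rangle\quad\text{if } w \text{ is supported in }(l-k,n].\tag{3}$$
For an arbitrary $w$, at most $2(l-k)$ coordinates contribute to the difference of the two sides. In particular,
$$|\langle w,v_0\rangle-\langle B^{S(0,l)}w,v_l\rangle|\le2\|w\|(l/n)^{1/2}.\tag{4}$$
Under the transform $\hat w(\omega)=\sum_jw(j)e^{-\mathrm ij\omega}$, the operator $B$ becomes multiplication by $e^{\mathrm i\omega}$. A polynomial $Q$ in $B$ thus has a symbol $Q(\omega)$, and its operator norm is $\|Q\|=\sup_{|\omega|\le\pi}|Q(\omega)|$.

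## 3. MAIN RESULTS

The letters $C,c$ denote positive constants that may depend on the model, but not on $n$, $f$ or $g$. We use two assumptions.

**(A1)** $\{U_i\}$ is stationary and α-mixing, and $0<\theta<1$.

**(A2)** $U_i=(\xi_i,e_i)$, where the $e_i$ are i.i.d. and independent of $\{\xi_i\}$, and $p_i=P(\eta_i=1\mid\xi_i)$ satisfies $P(0<p_0<1)>0$.

**Remark 1** Under (A2), $\alpha(n)$ equals the mixing coefficient of $\{\xi_i\}$. The main example has i.i.d. truncation times $e_i=T_i$ with distribution function $L$, independent of the sequence $\xi_i=(X_i,Y_i,W_i)$. Then $p_i=L(Z_i)$. Thus (A2) holds whenever $\theta<1$ and the support of $T$ begins strictly before that of $Z$. Assumption (A2) also allows $T_i$ to depend on $X_i$, or on a serially dependent factor, together with independent noise.

A stationary sequence is *totally ergodic* if every positive power of its shift is ergodic.

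**Theorem 1** *Suppose that (A1) holds.*

*(a) The sequence $\{\zeta_j\}$ is α-mixing if and only if it is totally ergodic.*

*(b) There are an integer $d\ge1$ and a random variable $\Theta$, uniform on $\mathbb Z/d\mathbb Z$ under $P^0$, such that $\Theta\circ\tau_*=\Theta+1$ and $\{\zeta_j\}$ is α-mixing under each law $P^0(\cdot\mid\Theta=s)$.*

*(c) If (A2) also holds, then $\alpha^*(n)\to0$.*

For $\lambda>0$ set
$$\ell_\lambda(n)=\begin{cases}n^{(1+\lambda)/2},&\lambda<1,\\ n/\ln n,&\lambda=1,\\ n/\sqrt{\ln n},&\lambda>1.\end{cases}$$

**Theorem 2** *Suppose that (A1) and (A2) hold.*

*(a) If $\alpha(n)=O(n^{-\lambda})$ with $\lambda>0$, then $\alpha^*(n)=O(\ell_\lambda(n)^{-\lambda})$.*

*(b) If $\alpha(n)=O(\exp(-c_1n^\beta))$ with $c_1,\beta>0$, then $\alpha^*(n)=O(\exp(-cn^{\beta/(1+\beta)}))$ for some $c>0$.*

**Theorem 3** *For every $\lambda>0$ there is a model with property (a) below, and for every $\beta>0$ there is one with property (b). These models satisfy (A1) and (A2) and have no censoring. Their truncation times are i.i.d. uniform and independent of $\{(X_i,Y_i)\}$.*

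*(a) $\alpha(n)=O(n^{-\lambda})$, and $\alpha^*(n)\ge c\,\ell_\lambda(n)^{-\lambda}$ for infinitely many $n$.*

*(b) $\alpha(n)=O(\exp(-n^\beta))$, and $\alpha^*(n)\ge\exp(-Cn^{\beta/(1+\beta)})$ for infinitely many $n$.*

Thus the logarithms in Theorem 2 are necessary, and geometric mixing need not survive even i.i.d. truncation. The next result shows that (A2) cannot be dropped.

**Theorem 4** *Each of the following occurs in a model that satisfies (A1) and in which $X_i,Y_i,T_i,W_i$ are independent for every fixed $i$.*

*(a) The population is 1-dependent, and $\alpha^*(n)=1/4$ for all $n$.*

*(b) Given positive sequences $a(n)\downarrow0$ and $b(n)\downarrow0$, we have $\alpha(n)\le a(n)$ for all $n$ and $\alpha^*(n)\to0$, but $\alpha^*(n)\ge b(n)$ for infinitely many $n$.*

Theorem 2(a) has the following immediate consequence.

**Corollary 1** *If (A1) and (A2) hold and $\alpha(n)=O(n^{-\lambda})$ with $\lambda\ge1$, then $\alpha^*(n)=O(n^{-\lambda'})$ for every $\lambda'<\lambda$.*

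**Remark 2** Corollary 1 allows polynomial mixing hypotheses on the records to be checked on the population. For example, under (A1) and (A2), a population exponent $\lambda>2.1$ gives the mixing hypothesis of Theorems 1 and 2 in Liang et al. (2011), with any exponent $\lambda'\in[2.1,\lambda)$. Their other assumptions are still needed, with $\lambda'$ and $\alpha^*$ in the bandwidth conditions.

## 4. PRELIMINARY LEMMAS

**Lemma 1** (Dehling and Philipp, 1982) *Let $w$ be $\mathcal F_{-\infty}^k$-measurable and $v$ be $\mathcal F_{k+m}^\infty$-measurable, with values in a separable Hilbert space, $\|w\|\le C_1$ and $\|v\|\le C_2$. Then, for an absolute constant $C$,*
$$|E\langle w,v\rangle-\langle Ew,Ev\rangle|\le CC_1C_2\,\alpha(m).$$

The complex case follows by separating real and imaginary parts. The next two lemmas are forms of the coupling and Fuk-Nagaev inequalities of Rio (2017, Chapters 5 and 6).

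**Lemma 2** *Let $V_1,\dots,V_K$ be functions of $\{U_i\}$ on successive intervals of indices at distance at least $m$ from each other. Let $V_b$ take values in an interval of length $h_b$. On an enlarged probability space there are independent $V_b^*$ such that $V_b^*$ has the law of $V_b$ and $E|V_b-V_b^*|\le2h_b\alpha(m)$.*

*Proof.* Construct $V_b^*$ by the randomized conditional quantile transform of $V_b$, given the σ-field $\mathcal G$ of the earlier variables and randomizers. It is independent of $\mathcal G$, and
$$E|V_b-V_b^*|=\int E|P(V_b\le t\mid\mathcal G)-P(V_b\le t)|\,dt\le2h_b\alpha(m).\qquad\square$$

**Lemma 3** *Let $V_i=V(U_i)\in[0,1]$ and $\bar\alpha(h)=1+\sum_{k=1}^h\alpha(k)$. For positive integers $j\le l$ and $h$, and for $x>0$,*
$$P\Big(\Big|\sum_{i=1}^j(V_i-EV_i)\Big|>x\Big)\le4\Big(1+\frac{cxh}{l\bar\alpha(h)}\Big)^{-cx/h}+\frac{Cl\alpha(h)}x .$$

*Proof.* Cut the sum into pieces of length $h$, the last possibly shorter. Apply Lemma 2 to the odd pieces and to the even pieces. The total $L^1$ error is at most $2l\alpha(h)$, and the variances of the pieces add up to at most $Cl\bar\alpha(h)$. Use Markov's inequality for the error and Bennett's inequality for each sum of independent pieces. $\square$

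## 5. PROOF OF THEOREM 1

For $\omega\in\mathbb R/2\pi\mathbb Z$ define
$$\kappa_m(\omega)=\sup|E(\Phi e^{\mathrm i\omega S(0,m)}\Psi)|,$$
where $\Phi$ is $\mathcal F_{-\infty}^0$-measurable, $\Psi$ is $\mathcal F_{m+1}^\infty$-measurable and $|\Phi|,|\Psi|\le1$. This quantity is continuous in $\omega$ and nonincreasing in $m$.

Let $\Gamma$ be the group of those $\omega$ for which
$$e^{\mathrm i\omega\eta_1}\,R_\omega\circ\tau=z(\omega)R_\omega\tag{5}$$
for a constant $z(\omega)$ and a variable $R_\omega$ of modulus one that is measurable with respect to both $\mathcal F_{-\infty}^0$ and $\mathcal F_1^\infty$. Such equations are familiar from local limit theory (Guivarc'h and Hardy, 1988). The ratio of two solutions is an eigenfunction of $\tau$. Hence $R_\omega$ is unique up to a constant factor, and $z$ is a well-defined homomorphism. Iteration gives
$$e^{\mathrm i\omega S(0,m)}=z(\omega)^mR_\omega\,\overline{R_\omega\circ\tau^m}.\tag{6}$$

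**Lemma 4** *Under (A1), $\kappa_m(\omega)\to0$ for every $\omega\notin\Gamma$, and $\Gamma$ is finite.*

*Proof.* Suppose that $\kappa_m(\omega)\not\to0$. Then there are variables
$$R_r^-=\Phi_re^{\mathrm i\omega S(-r,0)},\qquad R_r^+=e^{\mathrm i\omega S(0,r)}\Psi_r$$
with $\operatorname{Re}E(R_r^-R_r^+)\ge c$. Here $\Phi_r$ and $\Psi_r$ are bounded by one and measurable with respect to $\mathcal F_{-\infty}^{-r}$ and $\mathcal F_{r+1}^\infty$, respectively. Along a subsequence, $R_r^-$, $R_r^+$ and their product converge weakly in $L^2$ to limits $R^-$, $R^+$ and $R^\times\ne0$.

For $r<s$, the variable $R_r^-\overline{R_s^-}$ is $\mathcal F_{-\infty}^{-r}$-measurable and $R_r^+\overline{R_s^+}$ is $\mathcal F_{r+1}^\infty$-measurable. Thus
$$\big|E(R_r^-R_r^+\overline{R_s^-R_s^+})-E(R_r^-\overline{R_s^-})\,E(R_r^+\overline{R_s^+})\big|\le C\alpha(2r).$$
Letting $s\to\infty$ and then $r\to\infty$ gives $\|R^\times\|_2=\|R^-\|_2\|R^+\|_2$. So $R^-$ and $R^+$ are both nonzero.

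For every $m$, the variable $e^{-\mathrm i\omega S(0,m)}R^+$ is $\mathcal F_{m+1}^\infty$-measurable, since this property passes to weak limits. Therefore $|R^+|$ and $e^{\mathrm i\omega\eta_1}(R^+\circ\tau)\overline{R^+}$ are tail variables, hence constants. In the same way, $|R^-|$ and $e^{-\mathrm i\omega\eta_1}(R^-\circ\tau)\overline{R^-}$ are constants. It follows that $R^-R^+$ is an eigenfunction of $\tau$, so it is a nonzero constant. Thus $R^+$ is also $\mathcal F_{-\infty}^0$-measurable. After normalization it solves (5), and so $\omega\in\Gamma$.

By (6), $\kappa_m=1$ on $\Gamma$. Hence $\Gamma=\bigcap_m\{\kappa_m=1\}$ is a closed subgroup, which is either finite or the whole circle. Suppose that it is the whole circle. By (6),
$$1-m|\omega|\le|ER_\omega|^2+C\alpha(m)\quad\text{for every } m.$$
So $\|R_\omega-ER_\omega\|_2\to0$ as $\omega\to0$, and therefore
$$z(\omega)^{-m}Ee^{\mathrm i\omega S(0,m)}\to1\quad\text{as }\omega\to0,\text{ uniformly in }m.$$
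The case $m=1$ shows that $z$ is continuous, so $z(\omega)=e^{\mathrm ik\omega}$ for an integer $k$. The characteristic functions of $S(0,m)-km$ are then equicontinuous at zero, and these variables are tight. This contradicts $S(0,m)/m\to\theta\in(0,1)$. $\square$

Let $\Gamma_0=\{\gamma\in\Gamma:z(\gamma)=1\}$, and let $d$ be its order. By (6),
$$R_\gamma\circ\tau_*=e^{-\mathrm i\gamma}R_\gamma\qquad(\gamma\in\Gamma_0).\tag{7}$$

**Lemma 5** *Under (A1), $c_n\to0$ uniformly over all $f,g$ as in Section 2 such that $E^0(\overline{R_\gamma}\,g)=0$ for every $\gamma\in\Gamma_0$.*

*Proof.* Take $\varepsilon>0$ so small that the arcs $(\gamma-\varepsilon,\gamma+\varepsilon)$, $\gamma\in\Gamma$, are disjoint. Let $\Pi_\gamma$ be the corresponding Fourier projections, and let $\Pi$ be the projection for the remaining compact set $\Omega$. We split $u$ in (2) accordingly. Integrals are taken with respect to $d\omega/2\pi$.

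*Frequencies in $\Omega$.* Fix $m$ and $M$, and put $x(\omega)=\hat u(\omega)$ and $y(\omega)=\hat v_m(-\omega)$. By (4),
$$E\langle\Pi u,v_0\rangle=\int_\Omega E\big(x\,e^{\mathrm i\omega S(0,m)}y\big)+O((m/n)^{1/2}).$$
For each $\omega$, let $\|\cdot\|_2$ be the norm of $L^2(P)$, and set $x'=xI(|x|>M\|x\|_2)$ and $y'=yI(|y|>M\|y\|_2)$. Parseval's identity gives $\int\|x\|_2\|y\|_2\le\sqrt2$. Hence the integral with $x-x'$ and $y-y'$ in place of $x$ and $y$ has modulus at most $\sqrt2M^2\sup_\Omega\kappa_m$. By Lemma 1 in $L^2(d\omega)$, the remainder is at most
$$E\int(|x'||y|+|x||y'|)\le\int(E|x'|\,E|y|+E|x|\,E|y'|)+C\alpha(m)\le C/M+C\alpha(m).$$
Lemma 4 and Dini's theorem give $\sup_\Omega\kappa_m\to0$. Let $n$, then $m$, then $M$ tend to infinity. We obtain $E\langle\Pi u,v_0\rangle\to0$, uniformly in $f,g$, for every fixed $\varepsilon$.

*Frequencies near $\gamma\in\Gamma$.* Put $w=R_\gamma\Pi_\gamma u$ and $\tilde v_k=(\overline{R_\gamma}v_0)\circ\tau^k$. These are measurable with respect to $\mathcal F_{-\infty}^0$ and $\mathcal F_{k+1}^\infty$, respectively. We have $\|(B^s-e^{\mathrm i\gamma s})\Pi_\gamma\|\le s\varepsilon$ for $s\ge0$. So (4) and (6) give, almost surely,
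$$\langle\Pi_\gamma u,v_0\rangle=z(\gamma)^k\langle w,\tilde v_k\rangle+O(k\varepsilon+(k/n)^{1/2}).$$
Multiply by $\eta_k/(\theta m)$, sum over $m<k\le2m$, take expectations and apply Lemma 1. The result is
$$E\langle\Pi_\gamma u,v_0\rangle=\Big(\frac1m\sum_{k=m+1}^{2m}z(\gamma)^k\Big)\langle Ew,E^0\tilde v_0\rangle+O\Big(\alpha(m)+E\Big|\frac{S(0,m)}{\theta m}-1\Big|+m\varepsilon+\sqrt{\frac mn}\Big).$$
If $z(\gamma)\ne1$, the first term is $O(1/m)$. If $z(\gamma)=1$, then (7) shows that every coordinate of $E^0\tilde v_0$ is a multiple of $E^0(\overline{R_\gamma}g)=0$. The proof is completed by choosing $m$ large, then $\varepsilon$ small, and then $n$ large. $\square$

*Proof of Theorem 1.* (a) An α-mixing stationary sequence is totally ergodic. Conversely, suppose that $\{\zeta_j\}$ is totally ergodic, and let $0\ne\gamma\in\Gamma_0$. The variable $E^0(R_\gamma\mid\zeta_j,j\in\mathbb Z)$ also satisfies (7). It is invariant under $\tau_*^d$, hence constant, and by (7) that constant is zero. So Lemma 5 applies whenever $g$ is the centred indicator of an event in $\sigma\{\zeta_j,j\ge0\}$. This gives $\alpha^*(n)\to0$.

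(b) By (7) and ergodicity, $R_{2\pi/d}^{\,d}$ is constant under $P^0$. Normalize it to be one and define $\Theta$ by $R_{2\pi/d}=e^{-2\pi\mathrm i\Theta/d}$. Then $\Theta\circ\tau_*=\Theta+1$, so $\Theta$ is uniform. Moreover, every $R_\gamma$ with $\gamma\in\Gamma_0$ is a function of $\Theta$. For $A\in\sigma\{\zeta_j,j\le0\}$ and $A'\in\sigma\{\zeta_j,j\ge0\}$, apply Lemma 5 with
$$f=I_AI(\Theta=s),\qquad g=I_{A'}-P^0(A'\mid\Theta).$$
Then $dc_n$ is the covariance of $I_A$ and $I_{A'}\circ\tau_*^n$ given $\Theta=s$. Moving the position of the gap only changes $s$.

(c) Under (A2), integrating out $e_1,\dots,e_m$ gives $\kappa_m(\omega)\le E\prod_{i=1}^m|1-p_i+p_ie^{\mathrm i\omega}|$. Also
$$|1-p+pe^{\mathrm i\omega}|\le\exp\{-2\pi^{-2}p(1-p)\omega^2\},\qquad|\omega|\le\pi.\tag{8}$$
By the ergodic theorem, $\kappa_m(\omega)\to0$ for $\omega\ne0$. Hence $\Gamma=\{0\}$, and the claim follows from Lemma 5 and (1). $\square$

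## 6. PROOF OF THEOREM 2

By (1), we may assume $E^0g=0$. Then $E(\eta_kv_k)=0$ for every $k$. We take $n$ large throughout.

We repeatedly subtract from (2) terms in which the number of records in one stretch is replaced by its mean. Each such term contains a real gap, and each subtraction reduces the remainder. The iteration is in the spirit of Tikhomirov (1980).

**Step 1: smoothing.** Put $m_0=\lfloor n/4\rfloor$ and $Q_0=\prod_{i=1}^{m_0}(1-p_i+p_iB)$. Using (2) and (3) and integrating out $e_1,\dots,e_{m_0}$, we get
$$\theta c_n=E\langle Q_0u,v_{m_0}\rangle,\qquad\|Q_0\|\le1.$$
Let $\mathcal E_0$ be the event that $\sum_{i=1}^{m_0}p_i(1-p_i)$ is at least half its mean. By (8), there is a constant $c_0>0$ such that $|Q_0(\omega)|\le e^{-c_0n\omega^2}$ on $\mathcal E_0$.

**Step 2: inserting gaps.** We use stages $r=1,\dots,r_n$. Stage $r$ occupies the indices in $(m_{r-1},m_r]$ and consists of $K$ blocks of length $3l_r$. The parameters will be chosen so that $m_{r_n}\le n/2$.

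For a block $(t,t+3l]$ with $l=l_r$, put $\mu_k=\lfloor\theta(k-t-l)\rfloor$ and consider the operator
$$\frac1{\theta l}\sum_{k=t+2l+1}^{t+3l}\eta_kB^{\mu_k-S(t+l,k)}.\tag{9}$$
Let $M_r$ be the average of (9) over the $K$ blocks of stage $r$. Define
$$Q_r=B^{S(m_{r-1},m_r)}(1-M_r)Q_{r-1},\qquad I_r=\langle Q_ru,v_{m_r}\rangle.$$
Then $Q_r$ is an $\mathcal F_1^{m_r}$-measurable polynomial in $B$ with exponents in $[0,m_r]$. Thus (3) applies. It shows that $I_{r-1}-I_r$ is the average, over the blocks and over $k$, of
$$\theta^{-1}\big\langle B^{S(m_{r-1},t+l)+\mu_k}Q_{r-1}u,\ \eta_kv_k\big\rangle .$$
The first vector is $\mathcal F_{-\infty}^{t+l}$-measurable. The second is $\mathcal F_{t+2l+1}^\infty$-measurable and has mean zero. Hence, if $\mathcal A\in\mathcal F_{-\infty}^{m_{r-1}}$ and $\|Q_{r-1}\|\le b$ on $\mathcal A$, Lemma 1 gives
$$|E(I_{r-1}-I_r;\mathcal A)|\le Cb\,\alpha(l_r).\tag{10}$$

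**Step 3: the remainder.** Put $D=3/\theta$ and $\omega_r^2=r\ln(2D)/(c_0n)$. For each block of stage $r$, with $k$ ranging as in (9), let
$$\Delta=\Big|1-\frac1{\theta l}\sum_k\eta_k\Big|+\frac1{\theta l}\sum_k\min\{2,\ \omega_r|S(t+l,k)-\mu_k|\}\ \in[0,D].$$
Let $\mathcal E_r$ be the event that the average of the $K$ values of $\Delta$ is at most $1/2$. We always have $\|1-M_r\|\le D$. On $\mathcal E_r$ we have $|1-M_r(\omega)|\le1/2$ for $|\omega|\le\omega_r$.

For a given $\omega$, at most $c_0n\omega^2/\ln(2D)$ indices $s$ satisfy $\omega_s<|\omega|$. Each of them costs an extra factor of at most $2D$, and the bound on $Q_0(\omega)$ compensates for all of them. Therefore
$$\|Q_r\|\le D^r\ \text{ always},\qquad \|Q_r\|\le2^{-r}(2D)^{\sum_{s=1}^rI(\mathcal E_s^c)}\ \text{ on }\mathcal E_0.\tag{11}$$

The variable $\Delta$ does not involve the first third of its block, so Lemma 2 applies with $m=l_r$. If the average of the independent copies exceeds $1/4$, at least $K/(8D)$ of them exceed $1/8$. With $q_r=P(\Delta>1/8)$, this gives
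$$P(\mathcal E_r^c)\le C\alpha(l_r)+2^Kq_r^{K/(8D)}.\tag{12}$$
Put $x_r=\theta/(64\omega_r)$. This is a constant multiple of $(n/r)^{1/2}$, and it will exceed one. Apply Chebyshev's inequality to the first term of $\Delta$. For the second, apply Markov's inequality to the proportion of $k$ with $|S(t+l,k)-\mu_k|>2x_r$. We obtain
$$q_r\le C\bar\alpha(l_r)/l_r+C\max_{j\le2l_r}P(|S(0,j)-\theta j|>x_r).\tag{13}$$

**Step 4: polynomial rates.** Let $\mathcal A_r=\mathcal E_0\cap\dots\cap\mathcal E_r$. Then
$$EI_0=E(I_0;\mathcal A_0^c)+\sum_{r=1}^{r_n}\big\{E(I_{r-1}-I_r;\mathcal A_{r-1})+E(I_r;\mathcal A_{r-1}\setminus\mathcal A_r)\big\}+E(I_{r_n};\mathcal A_{r_n}).$$
Since $|I_r|\le\sqrt2\|Q_r\|$, the bounds (10)–(12) yield
$$|c_n|\le C\Big\{P(\mathcal E_0^c)+2^{-r_n}+\sum_{r=1}^{r_n}2^{-r}\big(\alpha(l_r)+2^Kq_r^{K/(8D)}\big)\Big\}.\tag{14}$$
For a large constant $A$, choose
$$r_n=\lceil\lambda\log_2n\rceil,\qquad K=\lceil An/\ell_\lambda(n)\rceil,\qquad l_r=\lfloor n/(24r^3K)\rfloor .$$
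Then $\sum_r3Kl_r\le n/4$, $2^{-r_n}\le n^{-\lambda}$ and $\sum_r2^{-r}\alpha(l_r)=O(\ell_\lambda(n)^{-\lambda})$.

Apply Lemma 3 to $p_i(1-p_i)$, with $x$ of order $n$ and $h=\lfloor\varepsilon n\rfloor$. Since $\bar\alpha(n)=O(n^{1-c})$, a small fixed $\varepsilon$ gives $P(\mathcal E_0^c)=O(n^{-\lambda})$.

It remains to show that $2^Kq_r^{K/(8D)}\le n^{-\lambda}$ for $r\le r_n$. The first term of (13) is $O(n^{-c})$. In the next two paragraphs, $c$ and $C$ do not depend on $A$.

Suppose that $\lambda>1$. Use Lemma 3 in (13) with $h=\lfloor x_r/K\rfloor$. Here $\bar\alpha$ is bounded, $x_rh/l_r\ge c$, and
$$l_r\alpha(h)/x_r\le CK^\lambda r^{(1+\lambda)/2}n^{(1-\lambda)/2}\le n^{-c}.$$
As $K\sim A\sqrt{\ln n}$, we get $q_r\le Ce^{-cK}$. Hence $2^Kq_r^{K/(8D)}\le e^{-cK^2}\le n^{-\lambda}$ when $A$ is large.

Suppose that $\lambda\le1$. Take $h=\lfloor x_r/\sqrt A\rfloor$. Now $\bar\alpha(h)\le Cn/\ell_\lambda(n)$, and so
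$$\frac{x_rh}{l_r\bar\alpha(h)}\ge c\sqrt A,\qquad\frac{l_r\alpha(h)}{x_r}\le CA^{-1/2}.$$
By Lemma 3, a large $A$ makes every $q_r$ at most $(2e)^{-8D}$. Then $2^Kq_r^{K/(8D)}\le e^{-K}\le n^{-1}$. Together with (14), this proves (a).

**Step 5: exponential rates.** For a small constant $\varepsilon$, choose
$$K=1,\qquad l_r=l=\lceil n^{1/(1+\beta)}\rceil,\qquad r_n=\lfloor\varepsilon l^\beta\rfloor .$$
Then $3lr_n\le n/4$. Lemma 3 with $h=l$ gives $P(\mathcal E_0^c)\le Ce^{-cl^\beta}$, where $c$ does not depend on $\varepsilon$. By (13) and Chebyshev's inequality,
$$P(\mathcal E_r^c)\le q_r\le C(l^{-1}+\varepsilon)\le1/(4D).$$
Couple the indicators of $\mathcal E_1^c,\dots,\mathcal E_{r_n}^c$ with independent ones by Lemma 2. Then (11) gives
$$E\|Q_{r_n}\|\le D^{r_n}\{P(\mathcal E_0^c)+2r_n\alpha(l)\}+(3/4)^{r_n}.$$
Summing (10) over $r$, with $\mathcal A$ the whole space and $b=D^{r-1}$, we conclude that
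$$|c_n|\le Cr_nD^{r_n}e^{-cl^\beta}+C(3/4)^{r_n}.$$
For small $\varepsilon$ this proves (b). $\square$

## 7. PROOFS OF THEOREMS 3 AND 4

We construct a dependence between distant individuals that is visible only when every stretch between them is taken into account. Parity constructions of this general kind are used in counterexamples to the central limit theorem; see Bradley and Pruss (2009). Here the number of intermediate records reveals the dependence.

Let $\{\varepsilon_i\}$ be a stationary α-mixing sequence of symmetric signs, with coefficient $\alpha_\varepsilon$. Given $n$, put $N=10n$. For $N<t\le2N$, let $\chi_t$ be a complex function of $\varepsilon_1,\dots,\varepsilon_{t-1}$ with $|\chi_t|\le1$ and $E|\chi_t|=\rho$. Put $\chi_t=0$ for all other $t$. A *channel* is built as follows.

1. Tag each index independently with probability $1/N$, independently of the signs.
2. Attach two marks $A_i,A_i'$ on the unit circle to each tagged index $i$.
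3. For consecutive tags $i<j$, give $(A_i,A_j')$ the density $1+\operatorname{Re}(\bar\chi A_iA_j')$ relative to the uniform law, where $\chi=\chi_{j-i}(\varepsilon_{i+1},\dots,\varepsilon_{j-1})$. These pairs are independent given the signs and tags.

Given the signs and tags, each mark is uniform and $A_iA_j'$ has mean $\chi/2$.

We use channels with parameters $n_1<n_2<\cdots$, conditionally independent given the signs. Let $X_i$ be a one-to-one real Borel code of all tags and marks at $i$, and put $\xi_i=(\varepsilon_i,X_i)$. The triple $(Y_i,T_i,W_i)$ will be a function of $\varepsilon_i$ and independent noise $e_i$, with $\theta=1/2$.

For one channel, let
$$\psi(m)=\sup E\big|E(\chi_t\mid\varepsilon_i,\ i\notin G)\big|\le\rho,$$
where the supremum is over $t$ and all sets $G\subset[1,t-1]$ of $m-1$ consecutive indices.

**Lemma 6** *If $r$ is the first index with $2N_r\ge m$, then*
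$$\alpha(m)\le\alpha_\varepsilon(m)+\psi_r(m)+\sum_{s>r}\rho_s.\tag{15}$$
*For every channel and every real $\omega$, with $S_t=S(0,t-1)$,*
$$\alpha^*(n)\ge c\,\Big|\sum_{N<t\le2N}N^{-2}(1-1/N)^{t-1}E\big\{\eta_0\eta_t\chi_te^{\mathrm i\omega S_t}(S_t+2-n)_+\big\}\Big|.\tag{16}$$

*Proof.* In each channel, at most one pair of consecutive tags $i<j$ satisfies $i\le0$ and $j\ge m$. Modify the law by replacing $\chi$ by zero for these pairs. The laws of $\{U_i,i\le0\}$ and of $\{U_i,i\ge m\}$ are unchanged. The two halves are now independent randomizations of their own signs, so the mixing coefficient between them is at most $\alpha_\varepsilon(m)$.

The modification has no effect on channels $s<r$. For channels $s>r$ it costs at most $\sum_{s>r}\rho_s$ in total variation. After those changes, the density of the remaining pair is affine in $\chi$. We may therefore average it over the signs and tags in $(0,m)$. On $\sigma\{U_i,i\notin(0,m)\}$, the change in channel $r$ then costs at most $\psi_r(m)$. This proves (15).

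For (16), let $j'\le0$ be the last, and $j\ge n$ the first, observed index that carries a tag of the channel. Put
$$\Phi=A_{\sigma_{j'}}e^{-\mathrm i\omega j'},\qquad\Psi=A'_{\sigma_j}e^{\mathrm i\omega j}.$$
These are functions of the observed past and future, of modulus one, and $E^0\Phi=0$. Thus $\alpha^*(n)\ge c|E^0(\Phi\Psi)|$.

Condition on the signs, the tags and all $\eta_i$. The mean of $\Phi\Psi$ is then $\chi e^{\mathrm i\omega(j-j')}/2$ if the two tags are consecutive in the population, and zero otherwise. By stationarity, translate such a pair to the positions $0$ and $t$. Both positions must be recorded, and $j-j'=S_t+1$. The former origin can be any recorded $k\in[0,t)$ with $S(k,t)\ge n$. There are $(S_t+2-n)_+$ such $k$, and (16) follows. $\square$

*Proof of Theorem 3.* Let $T_i$ be uniform on $[0,1]$, let $W_i=2$, and let $Y_i=1/2+\varepsilon_i/4+e_i'$ with $e_i'$ uniform on $(-1/8,1/8)$. All the $T_i$ and $e_i'$ are independent of each other and of $\{\xi_i\}$. Then (A2) holds with $p_i=1/2+\varepsilon_i/4$. For small $\omega>0$,
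$$1-p_i+p_ie^{\mathrm i\omega}=\nu\,e^{\mathrm i(\omega/2+\vartheta\varepsilon_i)},\qquad \nu^2=1-\tfrac34\sin^2\tfrac\omega2,\qquad\vartheta=\arctan\big(\tfrac12\tan\tfrac\omega2\big).$$
We take $\omega=\omega(n)\to0$ and
$$\chi_t=w_t\exp\Big\{-\mathrm i\sum_{i=1}^{t-1}(\omega/2+\vartheta\varepsilon_i)\Big\},$$
where $w_t\in[0,1]$ is a function of $\varepsilon_1,\dots,\varepsilon_{t-1}$ with $Ew_t=\rho$.

Given the signs, $S_t$ is a sum of independent Bernoulli variables whose total mean is at least $5n/2$. By Hoeffding's inequality, removing the positive part in (16) changes the conditional mean by $O(w_tne^{-cn})$. Also
$$E\{\chi_te^{\mathrm i\omega S_t}(S_t+2-n)\mid\varepsilon\}=w_t\nu^{t-1}\Big\{\sum_{i=1}^{t-1}\frac{p_ie^{\mathrm i\omega}}{1-p_i+p_ie^{\mathrm i\omega}}+2-n\Big\}.$$
For large $n$, the expression in braces on the right has real part at least $N/5-n=n$. The factor $\eta_0\eta_t$ contributes $p_0p_t\ge1/16$. Hence (16) gives, for large $n$,
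$$\alpha^*(n)\ge c\rho\,e^{-CN\omega^2}.\tag{17}$$

Let $a(m)=m^{-\lambda}$ in case (a) and $a(m)=\exp(-m^\beta)$ in case (b). We shall arrange that $\alpha_\varepsilon(m)+\psi(m)\le Ca(m)$ for $m\le2N$, uniformly in large $n$, and that $\rho\to0$ as $n\to\infty$. We then let $n_r$ increase so fast that $\sum_{s>r}\rho_s\le a(2N_r)$. By (15), this gives $\alpha(m)=O(a(m))$.

*Case (a) with $\lambda>1$, and case (b).* Let the signs be i.i.d. For a large constant $A$, choose respectively
$$l=\lceil AN/\sqrt{\ln n}\rceil,\quad\omega=N^{-1/2},\qquad\text{or}\qquad l=\lceil AN^{1/(1+\beta)}\rceil,\quad\omega=l^{-1/2}.$$
In both cases put $\rho=a(2l)$.

For a sum $V$ of $l$ signs, define $w(V)=1$ if $\cos\vartheta V<0$ and $w(V)=w_*$ otherwise. Since $E\cos\vartheta V=\cos^l\vartheta>0$, we can choose $w_*\in[0,1]$ so that $E\{w(V)\cos\vartheta V\}=0$. By symmetry,
$$E\{w(V)e^{-\mathrm i\vartheta V}\}=0.\tag{18}$$
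For large $n$ we have $1\le(l\omega^2)^{-1}\le\ln n$. The de Moivre-Laplace local theorem therefore gives
$$Ew(V)\ge P(\pi/2<\vartheta V<3\pi/2)\ge\exp\{-C/(l\omega^2)\},$$
with $C$ independent of $A$.

Multiply the weights $w(V)$ of all complete blocks $((b-1)l,bl]$ in $[1,t-1]$. The product has mean at least $\exp\{-CN/(l\omega)^2\}$. In both cases this exceeds $\rho$ when $A$ is large. Scale the product down to obtain $w_t$ with mean $\rho$.

Any $2l-1$ consecutive indices in $[1,t-1]$ contain a complete block. So (18) gives $\psi(m)=0$ for $m\ge2l$, while $\psi(m)\le\rho\le a(m)$ for $m<2l$. The bound (17) becomes $c\,\ell_\lambda(n)^{-\lambda}$ in the first case and $\exp(-Cn^{\beta/(1+\beta)})$ in the second.

*Case (a) with $\lambda\le1$.* Let $D_i$ be i.i.d. positive integers with $P(D_i>k)=(k+1)^{-1-\lambda}$ for $k\ge0$. Give each interval $[i,i+D_i)$ an independent symmetric sign. Let $\varepsilon_k$ be the sign of the interval with the smallest $i$ that covers $k$; it exists by the Borel-Cantelli lemma. The probability that some interval with $i\le0$ covers $m$ is $O(m^{-\lambda})$. Hence $\alpha_\varepsilon(m)=O(m^{-\lambda})$. Take
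$$l=\ell_\lambda(n),\qquad\omega=N^{-1/2},\qquad w_t=\rho=l^{-\lambda}.$$

Let $D_i'$ be the number of indices that take their sign from interval $i$. It is a function of $D_j$, $j\le i$. Except with probability $O(m^{-\lambda})$, all intervals with $1\le i\le m/2$ lie inside $[1,m-1]$. Averaging over their signs gives
$$\psi(m)\le\rho\Big\{Cm^{-\lambda}+E\prod_{1\le i\le m/2}|\cos\vartheta D_i'|\Big\}.$$
Call $i$ *fresh* if no earlier interval covers it. In that case $D_i'=D_i$, and
$$E|\cos\vartheta D_i|\le1-c\vartheta^2E(D_i^2;D_i\le1/\vartheta)\le1-c/l .$$
Let $\Sigma$ be the number of fresh indices in $[1,m/2]$. Freshness of $i$ depends only on $D_j$, $j<i$. Successive conditioning therefore shows that
$$E\Big\{(1-c/l)^{-\Sigma}\prod_{1\le i\le m/2}|\cos\vartheta D_i'|\Big\}\le1 .$$
An index is fresh with probability $\prod_{k\ge1}P(D_0\le k)>0$. By the argument used for $\alpha_\varepsilon$, the indicators of freshness have covariance $O(k^{-\lambda})$ at lag $k$. Chebyshev's inequality gives $P(\Sigma<cm)\le Cm^{-\lambda}\ln(2m)$. Thus, for $m\le2N$,
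$$\psi(m)\le Cl^{-\lambda}\{e^{-cm/l}+m^{-\lambda}\ln(2m)\}\le Cm^{-\lambda}.$$
Finally, (17) gives $\alpha^*(n)\ge c\,\ell_\lambda(n)^{-\lambda}$ for $n=n_1,n_2,\dots$. $\square$

*Proof of Theorem 4.* Fix a law of $(Y,T,W)$ with independent components and $\theta=1/2$. In both examples we first construct $\{(X_i,\eta_i)\}$, with $\eta_i$ a fair bit independent of $X_i$. We then draw $(Y_i,T_i,W_i)$, using independent noise, from the fixed law conditioned on $I(T\le Z)=\eta_i$. The four variables at each fixed index are then independent. Let the signs $\varepsilon_i$ be i.i.d.

(a) Put $\eta_i=I(\varepsilon_i\ne\varepsilon_{i-1})$ and $X_i=\varepsilon_ie_i'$, with independent $e_i'$ uniform on $(0,1)$. The population is 1-dependent. The signs of the observed covariates alternate, so $\alpha^*(n)=1/4$.

(b) Put $\eta_i=(1+\varepsilon_i)/2$ and use channels with $\chi_t=\rho(-1)^{S_t}$. Then $\psi(m)=0$ for $m\ge2$, and (16) with $\omega=\pi$ gives $\alpha^*(n_r)\ge c\rho_r$. Choose $\rho_1,n_1,\rho_2,n_2,\dots$ in this order, so that
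$$\sum_s\rho_s\le a(1),\qquad b(n_r)\le c\rho_r,\qquad\sum_{s>r}\rho_s\le a(2N_r).$$
Then (15) gives $\alpha(m)\le a(m)$ for all $m$.

Under the modified law in the proof of Lemma 6, the signs in the gap are independent of all the $U_i$ outside it. Hence
$$\kappa_m(\omega)\le|\cos(\omega/2)|^m+2\sum_{s:\,2N_s>m}\rho_s\to0\qquad(\omega\ne0).$$
So $\Gamma=\{0\}$, and Lemma 5 together with (1) gives $\alpha^*(n)\to0$. $\square$
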